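# A Short Proof of the Newtonian Property of the Subgradient Method with Rank-Two Correction of Metric Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tovbis, Krutikov and Kazakovtsev estimated the convergence rate of a relaxation subgradient method with rank-two metric correction and exact line search on strongly convex functions with a Lipschitz gradient. Their estimate depends on the strong convexity constant $\rho_V$ and the Lipschitz constant $L_V$ in the best linear coordinate system. We give a short, self-contained proof of this Newtonian property, based on one monotone quantity. Under the same assumptions, it improves the factor $\rho_V^2/L_V^2$ in the rate to $\rho_V/L_V$. The term that accounts for the initial matrix has to be corrected: in dimension $n$, its coefficient is $n-1$ instead of the published $n/2$. A quadratic example with a large dilation parameter shows that $n-1$ cannot be lowered uniformly over the admissible parameters, so the inequality as printed is false for every $n\ge3$. We recover the printed inequality for $n\le2$, and in every dimension after an explicit number of iterations.

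**Keywords:** minimization; subgradient method; space dilation; convergence rate

**MSC:** 90C53

## 1. Introduction

Let a strongly convex function $f(x)$, $x\in R^n$, with a Lipschitz gradient be minimized. The speed of gradient descent depends on the ratio $\rho/L$ of the strong convexity and Lipschitz constants. A change of variables $\hat x=Vx$ may give a much larger ratio $\rho_V/L_V$, but a suitable $V$ is usually unavailable. Following [1], a method has the *Newtonian property* if its rate is governed by $\rho_V/L_V$ although it does not know $V$.

The method studied here descends from Shor's r-algorithm [2], which dilates the space along the difference of successive gradients. Burke, Lewis and Overton [3] proved linear convergence of the r-algorithm on two-dimensional convex quadratics. For a rank-two method on strongly convex functions, a linear rate reflecting the conditioning after a change of variables was reported by Krutikov and Samoilenko [4]. Adaptive correction parameters were introduced in [5], and the resulting method was analyzed in [1].

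The main result of that work, [1] (Theorem 7), asserts that after $k$ iterations with exact line search,

$$f_k-f^*\le(f_0-f^*)\exp\left\{-\frac{2}{n(a-1)}\,\frac{\rho_V^2}{L_V^2}\left[k\ln d-\frac n2\ln\frac{M_0}{m_0}\right]\right\}.\tag{1}$$

Here $m_0$ and $M_0$ are the extreme eigenvalues of the initial metric matrix in the new coordinates. The constants $a$ and $d$ bound the correction parameters, and their two choices in Section 2 give estimates (68) and (69) of [1]. Under the same assumptions, we prove

$$f_k-f^*\le(f_0-f^*)\exp\left\{-\frac{2}{n(a-1)}\,\frac{\rho_V}{L_V}\left[k\ln d-(n-1)\ln\frac{M_0}{m_0}\right]\right\}.\tag{2}$$

The coefficient of $k$ in (2) is $L_V/\rho_V$ times that in (1).

We do not prove (1) for all $n$ and $k$, because in that generality it is false. In the last display of the proof of [1] (Theorem 5), the term $\ln d$ acquires a factor 2 that is absent from the preceding display. The argument given there supports the estimate

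$$f_k-f^*\le(f_0-f^*)\exp\left\{-\frac{1}{n(a-1)}\,\frac{\rho_V^2}{L_V^2}\left[k\ln d-n\ln\frac{M_0}{m_0}\right]\right\}.\tag{3}$$

Our proof gives (3) without restriction, and it gives (1) outside an explicit finite range of $k$. For every $n\ge3$, we show that (1) can fail within that range.

The simplest earlier proof known to us is that of [1] (we know [4] only from its abstract). It has four parts:

1. matrix identities quoted from [5];
2. a theorem bounding $f_k-f^*$ through the sum of the gradient ratios $\|g_{i+1}-g_i\|^2/\|g_i\|^2$;
3. a trace and determinant estimate of that sum;
4. an inductive proof that the algorithm is invariant under linear transformations.

We prove the matrix facts directly and replace the other three parts by one observation: the largest eigenvalue of the inverse metric matrix, multiplied by a fixed power of $f_k-f^*$, never increases. The determinant forces this eigenvalue to grow, and so the function must decrease.

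Several ingredients are borrowed. Comparing the size of a metric matrix with its determinant is a classical device of Powell [6] and of Byrd and Nocedal [7], and it also underlies [1]. Lemma 1 below is a form of the lemma of [5] used in [1]. The identity in (13) appears in [1], where its second summand is discarded. Working with weighted quantities, and combining an inequality of type (5) with exact line search, are both features of the BFGS analysis of Jin, Jiang and Mokhtari [8]. The counterexample adapts Nesterov's tridiagonal function and subspace argument [9] (Section 2.1).

Section 2 describes the method, and Section 3 contains the whole proof of (2). Section 4, which that proof does not use, compares (2) with the published estimate. Section 5 gives conclusions.

## 2. The Function Class and the Minimization Method

Write $g(x)=\nabla f(x)$, $g_k=g(x_k)$, $f_k=f(x_k)$ and $\Delta_k=f_k-f^*$, where $f^*$ is the minimum value. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

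**Condition 1.** *The function $f$ is differentiable and strongly convex on $R^n$, and its gradient is Lipschitz continuous.*

Fix any non-singular matrix $V$. Let $0<\rho_V\le L_V$ be strong convexity and gradient Lipschitz constants of $f_V(\hat x)=f(V^{-1}\hat x)$. The gradient of $f_V$ at $Vx$ is $V^{-T}g(x)$, so we put $\|z\|_*=\|V^{-T}z\|$. Two textbook inequalities [9] (Theorems 2.1.10 and 2.1.5), applied to $f_V$, state that for all $x,x'$,

$$\|g(x)\|_*^2\ge2\rho_V\,(f(x)-f^*),\tag{4}$$

$$\|g(x)-g(x')\|_*^2\le2L_V\left(f(x)-f(x')-\langle g(x'),x-x'\rangle\right).\tag{5}$$

These are the only results from the literature that our proofs use.

**Algorithm 1** (Algorithm 2 of [1]). Choose $x_0$ and a symmetric matrix $H_0>0$. For $k=0,1,\dots$, perform the following steps, stopping as soon as a gradient vanishes.

1. Find the next point:
$$x_{k+1}=x_k-\gamma_kH_kg_k,\qquad\gamma_k=\arg\min_\gamma f(x_k-\gamma H_kg_k).\tag{6}$$
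2. Form the vectors
$$y_k=g_k-g_{k+1},\qquad p_k=g_{k+1}-\frac{\langle y_k,H_kg_{k+1}\rangle}{\langle y_k,H_ky_k\rangle}\,y_k.\tag{7}$$
3. Choose $\alpha_k,\beta_k>0$ and correct the matrix:
$$H_{k+1}=H_k-\left(1-\frac1{\alpha_k^2}\right)\frac{H_ky_ky_k^TH_k}{\langle y_k,H_ky_k\rangle}-\left(1-\frac1{\beta_k^2}\right)\frac{H_kp_kp_k^TH_k}{\langle p_k,H_kp_k\rangle}.\tag{8}$$

After a stop, all later points are taken to be the minimum point. We require only that, for some constants $a>1$ and $d\ge1$,

$$\alpha_k^2\le a,\qquad\beta_k^2\le1,\qquad\alpha_k^2\beta_k^2\ge d.\tag{9}$$

This covers both cases of [1] (Theorem 7).

- In the first case, $a_m\le\alpha_k^2\le a_M$, $b_m\le\beta_k^2\le1$ and $a_mb_m\ge1$. Take $a=a_M$ and $d=a_mb_m$.
- In the second case, $\alpha_k^2=1/(2\theta_k)$ and $\beta_k^2=1/(2(1-\theta_k))$. An adaptive rule selects $\theta_k\in[\theta_A/q^2,\theta_A]$, where $0<\theta_A<1/2$ and $q\ge1$. Since $\theta(1-\theta)$ increases on $(0,1/2)$, we can take $a=q^2/(2\theta_A)$ and $d=1/(4\theta_A(1-\theta_A))$. In the notation of [1], these are $\alpha_{\max}^2$ and $\alpha_{\min}^2\beta_{\max}^2$.

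The exact line search (6) gives

$$\Delta_{k+1}\le\Delta_k,\qquad\langle g_{k+1},H_kg_k\rangle=0,\qquad\langle g_{k+1},x_k-x_{k+1}\rangle=0.\tag{10}$$

## 3. On the Convergence Rate in an Arbitrary Coordinate System

We first record the effect of one correction.

**Lemma 1.** *Let $H_k>0$, let $g_k$ and $g_{k+1}$ be non-zero, and let (9) hold. Then (8) is well defined, $H_{k+1}>0$, and*

$$\det H_{k+1}^{-1}\ge d\,\det H_k^{-1},\qquad H_{k+1}^{-1}\preceq H_k^{-1}+(a-1)\frac{y_ky_k^T}{\langle y_k,H_ky_k\rangle}.\tag{11}$$

**Proof of Lemma 1.** By (10), $g_k$ and $g_{k+1}$ are linearly independent, so $y_k,p_k\ne0$. Let $u$ and $v$ be the unit vectors along $H_k^{1/2}y_k$ and $H_k^{1/2}p_k$. They are orthogonal by (7). Formula (8) says that $H_{k+1}=H_k^{1/2}DH_k^{1/2}$, where $D$ multiplies $u$ by $\alpha_k^{-2}$, multiplies $v$ by $\beta_k^{-2}$, and fixes their orthogonal complement. Hence $D>0$, $\det D^{-1}\ge d$ and $D^{-1}\preceq I+(a-1)uu^T$. Substitution into $H_{k+1}^{-1}=H_k^{-1/2}D^{-1}H_k^{-1/2}$ gives (11). □

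**Theorem 1.** *Let $f$ satisfy Condition 1, and let Algorithm 1 be run with parameters satisfying (9). Let $V$ be any non-singular matrix, and let $m_0$ and $M_0$ be the smallest and largest eigenvalues of $VH_0V^T$. Then estimate (2) holds for every $k\ge0$.*

**Proof of Theorem 1.** We may assume $\Delta_k>0$, so that $g_0,\dots,g_k\ne0$. Let $\lambda_i$ be the largest eigenvalue of $A_i=(VH_iV^T)^{-1}$. Then $\lambda_i\langle z,H_iz\rangle\ge\|z\|_*^2$ for all $z$. For $i<k$, relations (10), (5) and (4) give

$$\|y_i\|_*^2\le2L_V(\Delta_i-\Delta_{i+1}),\tag{12}$$

$$\lambda_i\langle y_i,H_iy_i\rangle=\lambda_i\langle g_i,H_ig_i\rangle+\lambda_i\langle g_{i+1},H_ig_{i+1}\rangle\ge2\rho_V(\Delta_i+\Delta_{i+1}).\tag{13}$$

Multiply the matrix inequality in (11) by $V^{-T}$ on the left and $V^{-1}$ on the right, and take largest eigenvalues. With $c=(a-1)L_V/(2\rho_V)$, we find

$$\frac{\lambda_{i+1}}{\lambda_i}\le1+\frac{(a-1)\|y_i\|_*^2}{\lambda_i\langle y_i,H_iy_i\rangle}\le1+2c\,\frac{\Delta_i-\Delta_{i+1}}{\Delta_i+\Delta_{i+1}}\le1+c\ln\frac{\Delta_i}{\Delta_{i+1}}\le\left(\frac{\Delta_i}{\Delta_{i+1}}\right)^c.\tag{14}$$

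The last two steps use $2(t-1)/(t+1)\le\ln t$ for $t\ge1$, and $1+s\le e^s$. Thus $\lambda_i\Delta_i^c$ does not increase.

One eigenvalue of $A_0$ equals $\lambda_0$, and the others are at least $\lambda_0m_0/M_0$. The determinant inequality in (11) therefore yields

$$\left(\frac{\Delta_0}{\Delta_k}\right)^{cn}\ge\left(\frac{\lambda_k}{\lambda_0}\right)^n\ge\frac{\det A_k}{\lambda_0^n}\ge d^k\,\frac{\det A_0}{\lambda_0^n}\ge d^k\left(\frac{m_0}{M_0}\right)^{n-1}.\tag{15}$$

Taking logarithms gives (2). □

The matrix $V$ enters only the analysis, so it may be chosen to maximize $\rho_V/L_V$. For $d>1$, this is the Newtonian property. For example, a strongly convex quadratic admits $\rho_V/L_V=1$, and its conditioning then affects (2) only through $\ln(M_0/m_0)$.

## 4. Comparison with the Published Estimate

We first derive estimate (3) and the cases of (1) announced above.

**Corollary 1.** *Under the assumptions of Theorem 1, estimate (3) holds for all $k\ge1$. Estimate (1) holds for $k\ge1$ in each of the following cases, where $C=\ln(M_0/m_0)$:*

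*(i) $k\ln d\le nC/2$, which includes the case $d=1$;*

*(ii) $n\le2$ or $m_0=M_0$;*

*(iii) $d>1$ and $k\ge nC(n+2\ln d)/(\ln d)^2$.*

**Proof of Corollary 1.** If the square bracket in (1) or (3) is non-positive, that estimate follows from $\Delta_k\le\Delta_0$. This proves (i) and leaves only positive brackets to consider. The bracket in (2) is at least that in (3), and in case (ii) it is at least that in (1). Since $\rho_V/L_V\le1$, estimate (3) and case (ii) follow.

For (iii), assume $\Delta_k>0$ and put $\ell=(\ln d)/n$, $E=k\ell-C$ and $U=\ln(\Delta_0/\Delta_k)$. The hypothesis reads $k\ell^2\ge(1+2\ell)C$. It implies $E\ge0$ and $E^2\ge k(k\ell^2-2\ell C)\ge kC$. By (15), (14) and the inequality of arithmetic and geometric means,

$$e^E\le\frac{\lambda_k}{\lambda_0}\le\prod_{i=0}^{k-1}\left(1+c\ln\frac{\Delta_i}{\Delta_{i+1}}\right)\le\left(1+\frac{cU}{k}\right)^k.$$

Consequently,

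$$cU\ge k\left(e^{E/k}-1\right)\ge E+\frac{E^2}{2k}\ge k\ell-\frac C2\ge0.$$

This is (1) with the larger factor $\rho_V/L_V$ in place of $\rho_V^2/L_V^2$. □

The next theorem shows that (1) cannot be extended to all $n$ and $k$, and that the coefficient $n-1$ in (2) cannot be lowered.

**Theorem 2.** *Let $n\ge2$, $\sigma>0$ and $0\le\tau<n-1$. There exist a strongly convex quadratic $f$, a matrix $V$ with $\rho_V=L_V$, and parameters admissible in both cases of Section 2, such that Algorithm 1 with $x_0=0$ and $H_0=I$ violates*

$$\Delta_k\le\Delta_0\exp\left\{-\frac{\sigma}{a-1}\left[k\ln d-\tau\ln\frac{M_0}{m_0}\right]\right\}\tag{16}$$

*at $k=n-1$. In particular, taking $\sigma=2/n$ and $\tau=n/2$ gives a counterexample to (1) for every $n\ge3$.*

**Proof of Theorem 2.** For $0<\varepsilon<1$, take $q=1$ and $\theta_A=\varepsilon/2$. The parameters are then constant, with $\alpha_k^2=1/\varepsilon$ and $\beta_k^2=1/(2-\varepsilon)$. Both cases of Section 2 apply with

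$$a=\frac1\varepsilon,\qquad d=\frac1{\varepsilon(2-\varepsilon)}\ge\frac1{2\varepsilon}.$$

For $x=(\xi_1,\dots,\xi_n)$, put $w_i=\xi_i-\xi_{i+1}$ for $i<n$, and $w_n=\xi_n$. Define

$$f(x)=\frac12\sum_{i=1}^{n-1}w_i^2+\frac\varepsilon2w_n^2-\xi_1.$$

Since $\xi_1=w_1+\dots+w_n$, completing the squares gives

$$f(x)-f^*=\frac12\sum_{i=1}^{n-1}(w_i-1)^2+\frac\varepsilon2\left(\xi_n-\frac1\varepsilon\right)^2.\tag{17}$$

Let $Q$ be the Hessian of $f$ and take $V=Q^{1/2}$. Then $\rho_V=L_V=1$, which is the best possible ratio, and $VH_0V^T=Q$. From $\|x\|/n\le\|w\|\le2\|x\|$ we get $(\varepsilon/n^2)I\preceq Q\preceq4I$. Hence $M_0/m_0\le4n^2/\varepsilon$.

Let $S_j$ be the span of the first $j$ coordinate vectors, with $S_0=\{0\}$. Since $Q$ is tridiagonal and $g(0)\in S_1$, the gradient maps $S_j$ into $S_{j+1}$ for $j<n$. By (17), it does not vanish on $S_{n-1}$.

We claim that for $k\le n-1$, the point $x_k$ lies in $S_k$ and the range of $H_k-I$ lies in $S_{k+1}$. This is clear for $k=0$. If it holds for some $k\le n-2$, then $g_k$ and $H_kg_k$ lie in $S_{k+1}$, and so does $x_{k+1}$. It follows that $y_k$, $p_k$, $H_ky_k$ and $H_kp_k$ lie in $S_{k+2}$, and (8) completes the induction.

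The last coordinate of $x_{n-1}$ is therefore zero. By (17), $\Delta_{n-1}\ge1/(2\varepsilon)$, while $\Delta_0=(n-1)/2+1/(2\varepsilon)$. Thus

$$(a-1)\ln\frac{\Delta_0}{\Delta_{n-1}}\le\frac1\varepsilon\ln\bigl(1+(n-1)\varepsilon\bigr)\le n-1.\tag{18}$$

Inequality (16) would require the left side of (18) to be at least

$$\sigma\left[(n-1)\ln\frac1{2\varepsilon}-\tau\ln\frac{4n^2}{\varepsilon}\right].\tag{19}$$

Since $\tau<n-1$, expression (19) tends to $+\infty$ as $\varepsilon\to0$. So (16) fails for all sufficiently small $\varepsilon$. □

For a concrete violation of (1), take $n=3$ and $\varepsilon=10^{-9}$. With $\sigma=2/3$ and $\tau=3/2$, expression (19) exceeds $2.39$, whereas the bound in (18) is $2$. The example uses a large dilation parameter, as the hypotheses of [1] (Theorem 7) allow. It makes no claim about the particular parameter values used in the experiments of [1].

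## 5. Conclusions

For strongly convex functions with a Lipschitz gradient and exact line search, the Newtonian property of the rank-two subgradient method follows from the monotonicity of $\lambda_k\Delta_k^c$ and the growth of a determinant. The argument treats both parameter rules of [1] at once. It needs neither a separate descent theorem nor an invariance theorem, and its rate is proportional to $\rho_V/L_V$ rather than to the square of that ratio.

The qualitative conclusion of [1] and its stated asymptotic rate are thus confirmed. Only the cost of adjusting the initial matrix needs correction: for $n\ge2$, the smallest coefficient of $\ln(M_0/m_0)$ that makes (2) valid for all admissible data is $n-1$.

## References

1. Tovbis, E.; Krutikov, V.; Kazakovtsev, L. Newtonian Property of Subgradient Method with Optimization of Metric Matrix Parameter Correction. *Mathematics* **2024**, *12*, 1618.
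2. Shor, N.Z. *Minimization Methods for Non-Differentiable Functions*; Springer: Berlin, Germany, 1985.
3. Burke, J.V.; Lewis, A.S.; Overton, M.L. The speed of Shor's R-algorithm. *IMA J. Numer. Anal.* **2008**, *28*, 711–720.
4. Krutikov, V.N.; Samoilenko, N.S. On the convergence rate of the subgradient method with metric variation and its applications in neural network approximation schemes. *Vestn. Tomsk. Gos. Univ. Mat. Mekh.* **2018**, *55*, 22–37.
5. Krutikov, V.N.; Stanimirović, P.S.; Indenko, O.N.; Tovbis, E.M.; Kazakovtsev, L.A. Optimization of Subgradient Method Parameters Based on Rank-Two Correction of Metric Matrices. *J. Appl. Ind. Math.* **2022**, *16*, 427–439.
6. Powell, M.J.D. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In *Nonlinear Programming*; SIAM–AMS Proceedings, Volume 9; AMS: Providence, RI, USA, 1976; pp. 53–72.
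7. Byrd, R.H.; Nocedal, J. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.* **1989**, *26*, 727–739.
8. Jin, Q.; Jiang, R.; Mokhtari, A. Non-asymptotic Global Convergence Rates of BFGS with Exact Line Search. *arXiv* **2024**, arXiv:2404.01267.
9. Nesterov, Y. *Introductory Lectures on Convex Optimization: A Basic Course*; Kluwer: Boston, MA, USA, 2004.
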